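# Attainable distributions of the least-squares estimators of a single Brownian trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which probability distributions the weighted least-squares estimator $u\propto\int \mathbf B_t^2\,\omega(dt)$ of a diffusion coefficient can have, when the trajectory is recorded on $[t_0,T]$ and the non-negative weight $\omega$ is arbitrary. We answer this exactly, for every resolution $\epsilon=t_0/T$ and every dimension. The attainable laws are the weighted sums of chi-squared variables whose coefficients $\lambda_k$ obey the single inequality $\sum_k\prod_{j\ne k}|1-\lambda_j/\lambda_k|^{-1}\le\epsilon^{-1/2}$. On the shortest possible window the weight is unique, and it is invariant under time inversion. The infinite-resolution law of the weight $t^{-\alpha}$ can be reproduced at finite resolution if and only if $\alpha<0$. We also show that, at a given variance, geometrically spaced frames asymptotically minimise all higher cumulants at once. Finally, we determine all limits of the scaled cumulant-generating function as $\epsilon\to0$.

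## 1. Introduction

In single particle tracking, the diffusion coefficient $D$ often has to be inferred from one trajectory. The fitted value is then random, and its distribution depends on the fitting procedure. Boyer, Dean, Mejía-Monasterio and Oshanin [1] (see also [2, 3]) studied this dependence for weighted least-squares fits of the squared displacement of a $d$-dimensional Brownian motion $\mathbf B_t$. In units of $D$, such a fit returns

$$
u=\frac1{2dD}\int_{[t_0,T]}\mathbf B_t^2\,\omega(dt),\qquad \int t\,\omega(dt)=1. \tag{1.1}
$$

Here $t_0$ is the first recorded time, as in Section 5.3 of [1]. We let $\omega$ be any non-negative measure, which covers both continuous and discrete recordings, and we write

$$\epsilon=t_0/T<1,\qquad L=\ln(1/\epsilon).$$

In [1] the distribution of $u$ is computed for power-law weights of exponent $\alpha$, among which only $\alpha=2$ gives an ergodic estimator. The smallest variance over all weights is found to be $4/(d(2+L))$. This says how much resolution is needed for a prescribed variance. We ask the same about the whole distribution: *which laws can $u$ have, and how much resolution does each one require?*

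The simplest case gives an idea of the answer. Use only the frames $t_0$ and $T$, with masses $w/t_0$ and $(1-w)/T$. Then $u$ is a combination of two independent chi-squared variables, with coefficients proportional to numbers $\lambda_1>\lambda_2$ such that $\lambda_1+\lambda_2=1$ and $\lambda_1\lambda_2=w(1-w)(1-\epsilon)$. Hence $\lambda_1-\lambda_2\ge\sqrt\epsilon$, so finite resolution keeps the coefficients apart. We will show that the general form of this repulsion is

$$
\mathcal R(\lambda):=\sum_k\ \prod_{j\neq k}\Big|1-\frac{\lambda_j}{\lambda_k}\Big|^{-1}\le\epsilon^{-1/2},\tag{1.2}
$$

and that there is no other constraint.

Section 2 fixes the notation. In Section 3 we recall the related work on vibrating strings and derive (1.2). In Section 4 we construct the weight for a given law and apply the result to the distributions of [1]. Section 5 gives sharp bounds on the higher cumulants, and Section 6 treats the limit $\epsilon\to0$. Section 7 summarises the results.

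## 2. Notations and definitions

A *weight* is a non-zero finite measure $\omega\ge0$ with compact support in $(0,\infty)$. It is *normalised* if $\int t\,\omega(dt)=1$. We denote the first and last points of its support by $a$ and $b$.

The *spectrum* of $\omega$ is the finite or infinite sequence $\lambda_1\ge\lambda_2\ge\dots$ of positive eigenvalues of

$$Kf(t)=\int\min(s,t)f(s)\,\omega(ds)$$

on $L^2(\omega)$. Let $\phi_k$ be real orthonormal eigenfunctions, extended to $t\geq0$ by $\phi_k=K\phi_k/\lambda_k$. By Mercer's theorem,

$$
\min(s,t)=\sum_k\lambda_k\phi_k(s)\phi_k(t)\tag{2.1}
$$

uniformly on the support. In particular $\sum\lambda_k=\int t\,\omega(dt)$, and each of the sequences

$$
p_k=\lambda_k\phi_k(a)^2/a,\qquad q_k=\lambda_k\phi_k(b)^2/b \tag{2.2}
$$

sums to one.

Expanding each component of $\mathbf B_t$ in the $\phi_k$ gives

$$
u=\frac1d\sum_k\lambda_k\chi^2_k,\tag{2.3}
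$$

where the $\chi_k^2$ are independent chi-squared variables with $d$ degrees of freedom. Therefore

$$
\Phi(\sigma)=\mathbb E\{e^{-\sigma u}\}=\Delta(2\sigma/d)^{-d/2},\qquad \Delta(\sigma)=\prod_k(1+\sigma\lambda_k).\tag{2.4}
$$

So the law of $u$ and the spectrum determine each other.

For a strictly decreasing, summable, positive sequence $\lambda$ we put

$$
c_k=\prod_{j\ne k}(1-\lambda_j/\lambda_k)^{-1},\qquad\text{so that}\qquad \mathcal R(\lambda)=\sum_k|c_k|.
$$

Multiplying $\lambda$ by a constant does not change $\mathcal R$. Truncating $\lambda$ to its first $N$ terms does not increase $\mathcal R$, because the factors removed from $c_1,\dots,c_N$ exceed one.

## 3. The moment-generating function for an arbitrary weight

The operator $K$ describes a string with mass distribution $\omega$, and the inverse theory of strings goes back to Stieltjes and Krein [4, 5]. In the variable $\ln t$, it is also the operator attached to the Camassa–Holm equation. In that setting Beals, Sattinger and Szmigielski [6] expressed the positions of finitely many masses through spectral data. Eckhardt and Teschl [7] solved the inverse problem for positive measures with unrestricted support, where any distinct summable eigenvalues can occur.

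Our question concerns the constraint imposed by a prescribed window. The closest precedent we know is Krein's theorem that, among strings of given length and spectrum, the symmetric one has the least mass [4, Supplement II]. We use the same mechanism, a balance between the two ends of each eigenfunction, for the ratio $b/a$. Relations of the type (3.5) below and the approximation by finitely many masses are standard tools of this theory [7].

### 3.1. Partial fractions

For $0<s_1<\dots<s_n$ one has $\det[\min(s_i,s_j)]=s_1(s_2-s_1)\cdots(s_n-s_{n-1})$. Fredholm's series therefore reads

$$
\Delta(\sigma)=1+\sum_{n\ge1}\sigma^n\int s_1(s_2-s_1)_+\cdots(s_n-s_{n-1})_+\,\omega(ds_1)\cdots\omega(ds_n).\tag{3.1}
$$

The integrands are continuous, and the $n$-th coefficient is at most $(\int t\,\omega(dt))^n/n!$. Thus $\Delta$ is continuous under weak convergence of measures on a fixed compact interval.

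As in [1], we introduce a solution of $h''=\sigma h\,\omega$ normalised at the final time. It is the unique continuous solution of the Volterra equation

$$
h_\sigma(t)=1+\sigma\int(s-t)_+h_\sigma(s)\,\omega(ds),\qquad t\ge0 .\tag{3.2}
$$

Clearly $h_\sigma(b)=1$. Iterating (3.2) and comparing with (3.1) gives $h_\sigma(0)=\Delta(\sigma)$.

We now use the identity $\min(s,t)=s-(s-t)_+$ twice. First, it turns the eigenvalue equation into

$$\phi_k(t)=\phi_k(b)-\lambda_k^{-1}\int(s-t)_+\phi_k(s)\,\omega(ds).$$

Hence $\phi_k=\phi_k(b)h_{-1/\lambda_k}$, and *all the eigenvalues are simple*.

Second, it turns (3.2) into $(1+\sigma K)h_\sigma=\Delta(\sigma)$. Since $\lambda_k\phi_k(a)=a\langle1,\phi_k\rangle$, we get

$$(1+\sigma\lambda_k)\langle h_\sigma,\phi_k\rangle=\Delta(\sigma)\lambda_k\phi_k(a)/a .$$

Let $t$ be in the support and $\Delta(\sigma)\ne0$. Write $h_\sigma(t)/\Delta=\min(a,t)/a-\sigma Kh_\sigma(t)/\Delta$ and expand both terms by (2.1). This yields

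$$
\frac{h_\sigma(t)}{\Delta(\sigma)}=\frac1a\sum_k\frac{\lambda_k\phi_k(a)\phi_k(t)}{1+\sigma\lambda_k}.\tag{3.3}
$$

The numerators are absolutely summable, by (2.1) and the Cauchy–Schwarz inequality.

### 3.2. The constraint imposed by the resolution

Set $t=b$ in (3.3), multiply by $1+\sigma\lambda_k$ and let $\sigma\to-1/\lambda_k$. We find $c_k=\lambda_k\phi_k(a)\phi_k(b)/a$, and so

$$
\frac1{\Delta(\sigma)}=\sum_k\frac{c_k}{1+\sigma\lambda_k},\tag{3.4}
$$

$$
c_k^2=\frac ba\,p_kq_k.\tag{3.5}
$$

Summing the square roots of (3.5) gives the exact identity

$$
\mathcal R(\lambda)=\sqrt{\frac ba}\,\Big(1-\frac12\sum_k\big(\sqrt{p_k}-\sqrt{q_k}\big)^2\Big).\tag{3.6}
$$

For a weight on $[t_0,T]$ we have $b/a\le1/\epsilon$, which proves (1.2).

## 4. The attainable distributions for arbitrary $\epsilon$

### 4.1. Construction of the weight

Take first a finite sequence $\lambda_1>\dots>\lambda_N>0$. Identity (3.6) suggests looking for a weight with $p_k=|c_k|/\mathcal R$.

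Consider the probability measure with masses proportional to $|c_k|/\lambda_k$ at the points $1/\lambda_k$. Take its orthonormal polynomials, with leading coefficients of alternating sign. In this basis, multiplication by the variable is a symmetric tridiagonal matrix $J$ with negative entries next to the diagonal. Its eigenvalues are $1/\lambda_k$, and the squared first components of its unit eigenvectors are proportional to $|c_k|/\lambda_k$.

All entries of $J^{-1}$ are positive, as one sees from $J^{-1}=\zeta^{-1}\sum_{m\geq0}(I-J/\zeta)^m$ with $\zeta>1/\lambda_N$. Put $v=\theta J^{-1}e_1$, with $\theta>0$ chosen so that $\theta v_1=1/t_0$. Let $V=\operatorname{diag}(v_j)$ and define

$$
s_1=t_0,\qquad s_{j+1}=s_j+\frac1{v_jv_{j+1}|J_{j,j+1}|},\qquad \omega=\sum_{j=1}^Nv_j^2\,\delta_{s_j}.\tag{4.1}
$$

The row sums of $VJV$ are $(1/t_0,0,\dots,0)$, so its quadratic form is

$$\frac{x_1^2}{s_1}+\sum_{j<N}\frac{(x_{j+1}-x_j)^2}{s_{j+1}-s_j}.$$

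Thus $VJV$ is the inverse of the Brownian covariance matrix $\Sigma=[\min(s_i,s_j)]$. The isometry $f\mapsto(v_jf(s_j))_j$ carries $K$ to $V\Sigma V=J^{-1}$.

Consequently $\omega$ has spectrum $\lambda$, and $p_k=|c_k|/\mathcal R$. Summing (3.5) in the form $(b/a)q_k=c_k^2/p_k$ gives $b/a=\mathcal R^2$.

Now let $\lambda$ be infinite, with $\sum\lambda_k=1$ and $\mathcal R=\mathcal R(\lambda)<\infty$. Apply (4.1) to each truncation of $\lambda$. The resulting weights are supported in $[t_0,t_0\mathcal R^2]$ and have mass at most $1/t_0$, so a subsequence converges weakly. By the continuity of (3.1), the limit has $\Delta(\sigma)=\prod_k(1+\sigma\lambda_k)$. It is therefore a normalised weight on $[t_0,t_0\mathcal R^2]$ with spectrum $\lambda$.

### 4.2. Uniqueness and time inversion

We use Krein's uniqueness theorem ([5]; see also [8, Theorem 3.1]). For a locally finite measure $\omega\geq0$ on $[0,\infty)$, let $h_\sigma$ be the positive non-increasing solution of $h''=\sigma h\,\omega$, unique up to a factor. The theorem states that the function $\sigma\mapsto-h_\sigma'(0)/h_\sigma(0)$, $\sigma>0$, determines $\omega$.

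In our case $h_\sigma$ is affine on $[0,a]$, so (3.3) at $t=a$ gives

$$
-\frac{h_\sigma'(0)}{h_\sigma(0)}=\frac1a\Big(1-\sum_k\frac{p_k}{1+\sigma\lambda_k}\Big).
$$

If $b/a=\mathcal R^2$, then (3.5) and (3.6) force $p_k=q_k=|c_k|/\mathcal R$. In that case $a$ and $\lambda$ determine the weight.

Next put $\mu(dt)=t\,\omega(dt)$. The operator $K$ is unitarily equivalent to the operator on $L^2(\mu)$ with kernel $e^{-|\ln s-\ln t|/2}$, whose eigenfunctions are $\phi_k(t)/\sqrt t$. Transporting $\mu$ by a dilation of time therefore preserves the spectrum. Transporting it by the inversion $t\mapsto ab/t$ preserves the spectrum and the points $a,b$, and exchanges $p$ with $q$.

If $\mu$ is invariant under this inversion, then $p=q$ and $b/a=\mathcal R^2$. Conversely, if $b/a=\mathcal R^2$, uniqueness shows that $\mu$ equals its inverted copy. Finally, if $\mathcal R^2<T/t_0$, the dilations of the weight of Section 4.1 give a continuum of solutions in $[t_0,T]$. We have proved our main result.

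**Theorem 1.** *Let $d\ge1$ and $0<\epsilon<1$.*

1. *A probability law is the law of an estimator (1.1) if and only if it has the form (2.3), with a finite or infinite sequence $\lambda_1>\lambda_2>\dots>0$ such that $\sum\lambda_k=1$ and $\mathcal R(\lambda)\le\epsilon^{-1/2}$. A sequence of $N$ terms is realised with $N$ frames.*
2. *The weight on $[t_0,T]$ producing this law is unique if and only if $\mathcal R(\lambda)=\epsilon^{-1/2}$.*
3. *This equality holds if and only if the support contains $t_0$ and $T$, and $t\,\omega(dt)$ is invariant under $t\mapsto t_0T/t$.*

Thus $\mathcal R(\lambda)^2$ is exactly the least ratio $T/t_0$ at which a given law occurs. In the language of [7], $2\ln\mathcal R(\lambda)$ is the least length of an interval carrying a positive Camassa–Holm momentum with eigenvalues $1/\lambda_k$.

### 4.3. Power-law weights

Among the weights proportional to $t^{-\alpha}dt$ on $[t_0,T]$, only $\alpha=2$ has the symmetry of Theorem 1. So this exponent is singled out at every finite $\epsilon$: no other weight on the window has the same law. For every $\alpha\ne2$, exactly the same law can be obtained on a strictly shorter window.

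Consider next the limiting laws $P_\alpha$ obtained in [1, Section 4.1] for $\alpha\neq2$ and $\epsilon\to0$. They have the form (2.4) with

$$
\Delta(\sigma)={}_0F_1(\beta;\beta\sigma),\qquad
\beta=\begin{cases}1/(2-\alpha),&\alpha<2,\\ (\alpha-1)/(\alpha-2),&\alpha>2.\end{cases}
$$

Here $\lambda_k=4\beta/\gamma_k^2$, where $\gamma_k$ is the $k$-th positive zero of the Bessel function $J_{\beta-1}$. From $\Delta'(\sigma)={}_0F_1(\beta+1;\beta\sigma)$ we obtain

$$
c_k=\frac{\lambda_k}{\Delta'(-1/\lambda_k)}=\frac{(\gamma_k/2)^{\beta-2}}{\Gamma(\beta)J_\beta(\gamma_k)}.\tag{4.2}
$$

Since $\gamma_k\sim\pi k$ and $|J_\beta(\gamma_k)|\sim\sqrt{2/(\pi\gamma_k)}$, the term $|c_k|$ is asymptotic to a positive multiple of $k^{\beta-3/2}$. The series $\mathcal R$ converges precisely when $\beta<1/2$.

**Corollary 1.** *The law $P_\alpha$ is attainable at some $\epsilon>0$ if and only if $\alpha<0$. The least ratio $T/t_0$ is then $(\sum_k|c_k|)^2$, with $c_k$ given by (4.2).*

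For the unweighted fit, $\alpha=-1$, numerical summation gives $\mathcal R\approx3.54$. Its infinite-resolution law is thus reproduced exactly on a window with $T/t_0\approx12.5$. For $\alpha=1$, the maximum likelihood estimate of [1], no finite ratio suffices.

### 4.4. Decay of the coefficients

Truncate a spectrum to $n+1$ terms, $n\geq1$, and put $z_k=1/\lambda_k$. Then $c_k=\prod_{j\ne k}z_j/(z_j-z_k)$ is the value at zero of a Lagrange basis polynomial. Hence $f(0)=\sum c_kf(z_k)$ for every polynomial $f$ of degree at most $n$.

Take for $f$ the Chebyshev polynomial of degree $n$ in the variable $(z_{n+1}+z_1-2z)/(z_{n+1}-z_1)$. Then $|f(z_k)|\le1$. Writing $\lambda_{n+1}/\lambda_1=\tanh^2(\vartheta/2)$ with $\vartheta>0$, we get $\cosh(n\vartheta)=f(0)\le\mathcal R$. The $c_k$ alternate in sign, so equality holds when the $z_k$ are the $n+1$ points where $|f|=1$. Theorem 1 now gives the following.

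**Corollary 2.** *The largest value of $\lambda_{n+1}/\lambda_1$ over all weights on $[t_0,T]$ is*

$$\tanh^2\Big(\frac1{2n}\operatorname{arcosh}\epsilon^{-1/2}\Big).$$

## 5. The higher cumulants of the distribution

We now ask how small the departure from a Gaussian shape can be once the variance is fixed. For a normalised weight on $[t_0,T]$, put

$$y_k=L\lambda_k,\qquad \nu_\omega=\frac1L\sum_k\delta_{y_k},\qquad M_r=\int y^r\,\nu_\omega(dy).$$

Then $M_1=1$, and by (2.3) the $r$-th cumulant of $u$ is

$$\kappa_r=(r-1)!\,\big(2/(dL)\big)^{r-1}M_r .$$

For a measure $\nu$ on $(0,\infty)$ with finite first moment, define

$$U_\nu(x)=\int\ln|1-y/x|\,\nu(dy)\in[-\infty,\infty),\qquad x>0 .$$

We will turn (1.2) into a constraint on $U_{\nu_\omega}$ that is linear in $\nu_\omega$. The multiplier for this constraint is built by the usual recipe for an equilibrium density in an external field [9].

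### 5.1. An averaged form of the constraint

Let $H(x)=\sum_kc_k/(x-y_k)$. By (3.4), $-LU_{\nu_\omega}(x)=\ln x+\ln|H(x)|$.

Boole's lemma [10] states that, for finitely many $a_k>0$ and real $y_k$, the set where $|\sum a_k/(x-y_k)|>s$ has Lebesgue measure $2\sum a_k/s$. Apply it at level $s/2$ to the positive and the negative $c_k$ separately, and use Fatou's lemma for infinite sums. This gives

$$|\{x>0:|H(x)|>s\}|\le4\mathcal R/s .$$

Taking $s=\mathcal Re^{\xi}$ and integrating over $\xi>0$, we get $\int_0^\infty\ln^+(|H|/\mathcal R)\,dx\le4$. Moreover $\ln\mathcal R\le L/2$ by (1.2). Hence, for every bounded function $\tau\ge0$ with compact support in $(0,\infty)$,

$$
\int\Big(U_{\nu_\omega}+\frac12\Big)\tau\,dx\ge-\frac CL,\qquad C=4\sup\tau+\int\tau(x)\ln^+x\,dx.\tag{5.1}
$$

### 5.2. Geometrically spaced frames

Fix $\ell>0$, let $N=\lfloor L/\ell\rfloor+1$, and consider the weight

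$$
\omega=\frac1N\sum_{j=0}^{N-1}\frac{\delta_{t_j}}{t_j},\qquad t_j=t_0e^{j\ell}.\tag{5.2}
$$

Its spectrum is that of $N^{-1}[e^{-\ell|i-j|/2}]$. The infinite Toeplitz matrix $[e^{-\ell|i-j|/2}]$ has symbol $y(\theta)/\ell$, where

$$y(\theta)=\frac{\ell\sinh(\ell/2)}{\cosh(\ell/2)-\cos\theta}.$$

Let $\nu_\ell$ be the image of $d\theta/(\pi\ell)$ on $[0,\pi]$ under $y(\cdot)$. Its support is $[y_-,y_+]=[\ell\tanh(\ell/4),\,\ell\coth(\ell/4)]$. By Laplace's integral for the Legendre polynomials $\mathsf P_n$, its moments are

$$
m_r(\ell)=\ell^{\,r-1}\,\mathsf P_{r-1}\big(\coth(\ell/2)\big),\qquad r\ge1.\tag{5.3}
$$

The trace of the $r$-th power of the $N\times N$ matrix $[e^{-\ell|i-j|/2}]$ is a sum over closed paths. Allowing the paths to leave $\{0,\dots,N-1\}$ changes the contribution of each starting point by an amount exponentially small in its distance to the ends. The trace is therefore $N\ell^{1-r}m_r(\ell)+O(1)$, and the weight (5.2) has

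$$M_r=m_r(\ell)+O(1/L).\tag{5.4}$$

For $x=y(\varphi)$ we have $1-y(\theta)/x=(\cos\varphi-\cos\theta)/(\cosh(\ell/2)-\cos\theta)$. The averages over $\theta\in[0,\pi]$ of $\ln|\cos\varphi-\cos\theta|$ and of $\ln(\cosh(\ell/2)-\cos\theta)$ are $-\ln2$ and $\ell/2-\ln2$. Consequently

$$
U_{\nu_\ell}=-\tfrac12\quad\text{on }[y_-,y_+].\tag{5.5}
$$

### 5.3. Optimisation at a given variance

Fix an integer $r\ge3$. Let $S(z)=\sqrt{(z-y_-)(z-y_+)}$, cut along $[y_-,y_+]$, with $S(z)\sim z$ at infinity. The expansion of $1/S$ at infinity has positive coefficients. The polynomial part $Q_0$ of $rz^{r-1}/S(z)$ is therefore strictly increasing on $[0,\infty)$.

Put $Q=Q_0-2A$, with the constant $A$ chosen so that

$$\int_0^{y_-}Q(y)S(y)\,dy=0.\tag{5.6}$$

Since $S<0$ on $[0,y_-)$, the polynomial $Q$ has exactly one positive zero, and it lies in $(0,y_-)$. Thus the function $\tau$ equal to $Q|S|/\pi$ on $[y_-,y_+]$ and to zero elsewhere is non-negative.

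At infinity, $QS=W'+O(1/z)$, where $W(z)=z^r-Az^2-A'z$ for some real $A'$. On the cut, $S(x\pm i0)=\pm i|S(x)|$. Cauchy's formula then gives

$$W'(z)-\int\frac{\tau(x)\,dx}{z-x}=Q(z)S(z).$$

Integrate from $0$ through the upper half-plane and take real parts. For $y\ge0$ we obtain

$$
F(y):=W(y)-\int\ln|1-y/x|\,\tau(x)\,dx=\int_0^yQ(x)\operatorname{Re}S(x+i0)\,dx .
$$

On $[0,y_-]$ the function $F$ first increases and then decreases, returning to zero by (5.6). It vanishes on $[y_-,y_+]$ and increases afterwards. So $F\ge0$, with equality on the support of $\nu_\ell$.

We integrate $F$ against $\nu_\omega$ and $\nu_\ell$. The order of integration may be exchanged, since the logarithm is locally integrable and is $O(y)$ for $y\le y_-/2$. By (5.1) and (5.5),

$$M_r-AM_2-A'\ge-\frac12\int\tau\,dx-\frac CL,\qquad m_r-Am_2-A'=-\frac12\int\tau\,dx .$$

Subtracting these two relations proves the following.

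**Theorem 2.** *For every $\ell>0$ and every integer $r\ge3$ there are constants $A,C$, depending only on $\ell$ and $r$, such that every estimator (1.1), at every resolution, satisfies*

$$M_r\ge m_r(\ell)+A\big(M_2-m_2(\ell)\big)-C/L .$$

*The weight (5.2) attains all these bounds, each up to $O(1/L)$.*

As $\ell$ varies, $m_2(\ell)=\ell\coth(\ell/2)$ takes every value above the asymptotic minimum $2$ found in [1]. At each such variance, one and the same sampling scheme therefore asymptotically minimises every higher cumulant. For example, if $dL\operatorname{Var}(u)\to2\ell\coth(\ell/2)$ as $\epsilon\to0$, then

$$\liminf\ \kappa_3/\kappa_2^2\ \ge\ 3-\tanh^2(\ell/2),$$

and this bound is attained.

## 6. The attainable distributions in the limit $\epsilon\to0$

The natural quantity on the large-deviation scale is

$$
\Psi_\omega(\sigma)=\int\ln(1+\sigma y)\,\nu_\omega(dy),\qquad\text{for which}\qquad\Phi(dL\sigma/2)=\epsilon^{\,d\Psi_\omega(\sigma)/2}.
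$$

For the ergodic weight of [1] it tends to $(\sqrt{1+4\sigma}-1)/2$. We now find all its possible limits. The condition we obtain is the counterpart of the non-negativity of the Lyapunov exponent in Thouless's formula [11]. Inverse problems of this kind for random operators were studied by Kotani and by Carmona and Kotani [12].

### 6.1. The limiting constraint

Take a sequence of estimators with $\epsilon\to0$. Along a subsequence, the probability measures $y\,\nu_\omega(dy)$ converge weakly on $[0,\infty]$. For complex $\sigma\notin(-\infty,0)$, the function $y^{-1}\ln(1+\sigma y)$ is continuous on $[0,\infty]$. Hence

$$\Psi_\omega(\sigma)\to\Psi(\sigma)=c\sigma+\int\ln(1+\sigma y)\,\nu(dy),$$

with $c\ge0$ and a measure $\nu$ on $(0,\infty)$ satisfying $\int y\,\nu(dy)\le1$.

For non-real $\sigma$ we have $|1+\sigma y|\ge|\operatorname{Im}\sigma|/|\sigma|$. So (3.4) and (1.2) give

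$$|\Delta(L\sigma)|\ge e^{-L/2}|\operatorname{Im}\sigma|/|\sigma|,$$

and in the limit $\operatorname{Re}\Psi(\sigma)\ge-1/2$.

On the ray $\arg\sigma=3\pi/4$ we have $\operatorname{Re}\Psi\le c\operatorname{Re}\sigma+o(|\sigma|)$, which forces $c=0$. Now take $\sigma=-1/x+i\eta$ and let $\eta\downarrow0$. Monotone convergence gives

$$U_\nu(x)\ge-\tfrac12\quad\text{for all }x>0.\tag{6.1}$$

### 6.2. Construction of the estimators

Conversely, let $\nu$ satisfy (6.1) and $\int y\,\nu(dy)\le1$. Fix $0<\delta<1/4$.

*Regularisation.* Average the images of $\nu$ under $y\mapsto e^{-\theta}y$ over $\theta\in[0,\delta]$, and multiply the result by $1-4\delta$. The new measure has $U\ge-1/2+2\delta$ and first moment less than one. Its density with respect to $d\ln y$ is at most $1/(\delta y)$.

Let $\nu^\delta$ be its restriction to $[\delta,Y]$, with $Y$ so large that the first moment of the part beyond $Y$ is at most $\delta^2$. For $x\ge\delta$, deleting the part $y<\delta$ does not decrease $U(x)$. Deleting the part $y>Y$ decreases it by at most $\delta$, because $\ln|1-y/x|\le y/x$. Thus

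$$U_{\nu^\delta}\ge-\tfrac12+\delta\quad\text{on }[\delta,Y].$$

Also, $\int\ln(1+\sigma y)\,\nu^\delta(dy)\to\int\ln(1+\sigma y)\,\nu(dy)$ as $\delta\to0$, for every $\sigma\geq0$.

*Discretisation.* For $1\le k\le N=\lfloor L\nu^\delta([\delta,Y])\rfloor$, choose $y_k\in[\delta,Y]$ with $\nu^\delta([y_k,Y])=k/L$. Then $L^{-1}\sum\delta_{y_k}\to\nu^\delta$ weakly as $L\to\infty$, and

$$|\ln(y_j/y_k)|\ge\delta^2|j-k|/L .$$

We bound $E_k=L^{-1}\sum_{j\ne k}\ln|1-y_j/y_k|$ from below. Replace each logarithm by its maximum with $-\Lambda$, where $\Lambda>0$. The function $G(\xi)=(-\ln(1-e^{-\xi})-\Lambda)_+$ is non-increasing, and $|1-e^{\xi}|\ge1-e^{-|\xi|}$. The replacement therefore increases $E_k$ by at most

$$\frac2L\sum_{m\ge1}G(m\delta^2/L)\le\frac2{\delta^2}\int_0^\infty G(\xi)\,d\xi .$$

We fix $\Lambda$ so that this is below $\delta/4$.

Including the term $j=k$ only lowers the modified sum. Its kernel is continuous on $[\delta,Y]^2$ and dominates $\ln|1-y/x|$. By weak convergence, the modified sum is at least $U_{\nu^\delta}(y_k)-o(1)$, uniformly in $k$. Hence $E_k\ge-(1-\delta)/2$ for all $k$ once $L$ is large.

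*Normalisation.* Put $\lambda_k=y_k/L$ and adjoin $\lambda_0=1-\sum_{k\ge1}\lambda_k$, which has a positive limit. For large $L$ we have $\lambda_0\ge2\lambda_k$ for all $k\ge1$. The extra factor $|1-\lambda_0/\lambda_k|^{-1}$ in $|c_k|$ is then at most one, and $c_0\le e^{2/\lambda_0}$. Therefore, for large $L$,

$$\mathcal R\le e^{2/\lambda_0}+Ne^{(1-\delta)L/2}\le e^{L/2}.$$

By Theorem 1 this sequence is the spectrum of an estimator at resolution $e^{-L}$. The contribution of $\lambda_0$ to $\Psi_\omega(\sigma)$ is $O(L^{-1}\ln L)$, so $\Psi_\omega(\sigma)\to\int\ln(1+\sigma y)\,\nu^\delta(dy)$. All these functions are $1$-Lipschitz on $[0,\infty)$, and a diagonal choice with $\delta\to0$ completes the proof of the following statement.

**Theorem 3.** *A function $\Psi$ on $[0,\infty)$ is the pointwise limit of $\Psi_\omega$ along a sequence of estimators (1.1) with $\epsilon\to0$ if and only if*

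$$\Psi(\sigma)=\int\ln(1+\sigma y)\,\nu(dy),$$

*where $\nu$ is a non-negative measure on $(0,\infty)$ with $\int y\,\nu(dy)\le1$ and $\int\ln|1-y/x|\,\nu(dy)\ge-1/2$ for all $x>0$.*

## 7. Conclusions

We have determined all distributions that a weighted least-squares fit of the squared displacement of one Brownian trajectory can have. The least ratio $T/t_0$ at which a law occurs is the square of the explicit series (1.2). It is achieved by a weight that is invariant under time inversion and unique up to the unit of time.

This criterion singles out the exponent $\alpha=2$ at every finite resolution. It also reveals a second threshold, $\alpha=0$, below which the infinite-resolution laws of [1] need only a finite window. As $\epsilon\to0$, it becomes a linear constraint on the density of eigenvalues, under which geometric sampling minimises all higher cumulants at a given variance.

These results concern non-negative weights and the single-time estimators (1.1). They place no restriction on estimators built from increments, such as the time-averaged squared displacement.
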